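\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\op}{o_{\P}(1)}
\newcommand{\Op}{O_{\P}(1)}
\newcommand{\pto}{\overset{\P}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
\newcommand{\vy}{\bm y}
\newcommand{\vz}{\bm z}
\newcommand{\veps}{\bm\varepsilon}
\newcommand{\mK}{\bm K}
\newcommand{\mR}{\bm R}
\newcommand{\mOmega}{\bm\Omega}
\newcommand{\T}{\mathcal{T}_{\iota}}
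\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Functional Limit Theorem\\ for Predictive CoVaR Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Break tests for predictive CoVaR regressions rest on a theorem of \citet{Hog26}: with stationary or near-stationary predictors, the two-step subsample estimator converges to the increments of a Brownian motion. We give a short proof. The estimating equations are affine in two sums of exceedance indicators, and these sums are monotone in each parameter vector separately. A mean and variance calculation at fixed parameter values therefore yields their uniform linearization, and no equicontinuity estimate is needed. Beyond elementary facts, we use only Doob's inequality and the martingale functional central limit theorem. The proof requires weaker assumptions than the original and also covers local alternatives. We correct three misprints in the limiting covariance matrix.
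\end{abstract}

\section{Motivation}

The CoVaR of \citet{AB16} measures systemic risk by a quantile of one loss, given that another loss is large. Regression models for it are estimated in two steps \citep{DH26}. A first quantile regression identifies the periods of distress, and a second one is fitted to those periods alone. To test such a model for breaks, \citet{Hog26} compares two-step estimates across subsamples. The main result there, Theorem~1, gives the joint limit of these estimates as a process in both subsample endpoints.

The difficulty is that the first estimator enters the second objective through an indicator function. The second-step score must therefore be linearized uniformly in the first-step parameter, in which the objective is neither convex nor continuous. The only proof known to us is the original one \citep[Appendices~E--H]{Hog26}, whose plan goes back to \citet{HS25}. It expands both objective functions, bounds the oscillation of the resulting indicator process by bracketing, and applies an argmin theorem of \citet{Kat09}. It comprises an auxiliary theorem, six propositions and five lemmas, and it imports the behavior of the predictors from \citet{MP20}.

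This paper gives a proof with two propositions and two short lemmas. The idea is to express the second-step score through joint exceedances. For regression errors $(\epsilon_t,\delta_t)$ and normalized predictors $\vz_t$, the sum
\[
 -\sum_t \vz_t\ind{\epsilon_t>\vv'\vz_t,\ \delta_t>\vw'\vz_t}
\]
is a monotone vector field in $\vv$ for fixed $\vw$, and also in $\vw$ for fixed $\vv$. Pointwise convergence of monotone fields to an affine limit is automatically uniform on bounded sets. Using this fact twice reduces the problem to a single calculation at fixed $(\vv,\vw)$. It replaces the expansion of the objectives, the bracketing argument and the separate analysis of the interaction between the two steps. We also prove the required facts about minimizers and predictors, so no part of the work is delegated to \citet{Kat09} or \citet{MP20}.

Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:main} states the results and credits the tools, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:ass}--\ref{app:cov} give the conditions on the errors and the limiting covariance matrix. Appendices~\ref{app:thm}--\ref{app:props} contain the proofs.

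\section{Preliminaries}\label{sec:prelim}

\subsection{The Regression Model}

We observe scalar losses $Y_t,Z_t$ and predictors $\bm X_{t-1}=(1,\bm x_{t-1}')'\in\R^{k+1}$ for $t=1,\ldots,n$. Let $\mathcal F_t$ be generated by $(Y_j,Z_j,\bm X_j)$, $j\le t$, and let $\P_{t-1}$ and $\E_{t-1}$ denote probability and expectation given $\mathcal F_{t-1}$. For fixed $\alpha,\beta\in(0,1)$, the model is
\begin{equation}\label{eq:model}
 Y_t=\bm X_{t-1}'\bm\alpha_{0,t}+\epsilon_t,\qquad
 Z_t=\bm X_{t-1}'\bm\beta_{0,t}+\delta_t.
\end{equation}
Given $\mathcal F_{t-1}$, the $\alpha$-quantile of $\epsilon_t$ is zero, and so is the CoVaR of the errors, that is, the $\beta$-quantile of $\delta_t$ given $\epsilon_t\ge0$. The errors will have a conditional density, so these restrictions give
\begin{equation}\label{eq:prob}
 \P_{t-1}\{\epsilon_t>0\}=1-\alpha,\qquad
 \P_{t-1}\{\epsilon_t>0,\ \delta_t>0\}=(1-\alpha)(1-\beta).
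\end{equation}
The hypothesis of no break, $\mathcal H_0$, states that $\bm\alpha_{0,t}=\bm\alpha_0$ and $\bm\beta_{0,t}=\bm\beta_0$ for all $t$.

\subsection{The Subsample Estimators}

Write $\sum_{r,s}$ for the sum over $t=\lfloor nr\rfloor+1,\ldots,\lfloor ns\rfloor$. Put $\psi_\tau(x)=\tau-\ind{x\le0}$ and $\rho_\tau(x)=x\psi_\tau(x)$. The estimators are
\begin{align*}
 \widehat{\bm\alpha}_n(r,s)&\in\argmin_{\bm\alpha\in\R^{k+1}}\sum_{r,s}\rho_\alpha(Y_t-\bm X_{t-1}'\bm\alpha),\\
 \widehat{\bm\beta}_n(r,s)&\in\argmin_{\bm\beta\in\R^{k+1}}\sum_{r,s}\ind{Y_t>\bm X_{t-1}'\widehat{\bm\alpha}_n(r,s)}\rho_\beta(Z_t-\bm X_{t-1}'\bm\beta).
\end{align*}
Both objectives are nonnegative, convex and piecewise linear, so minimizers exist. Our results hold for any choice among them.

\section{Main Results}\label{sec:main}

\subsection{Assumptions on the Predictors}

\begin{assumption}[Predictors]\label{ass:x}
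We have $\bm x_t=\bm\mu_x+\bm\xi_t$ with $\bm\mu_x$ constant and $\bm\xi_t=\mR_n\bm\xi_{t-1}+\bm u_t$ for $t\ge1$. One of the following holds.
\begin{itemize}
\item[(I0)] $\kappa=0$, $\mR_n=\mR$ has spectral radius less than one, and $\bm\xi_0=\Op$.
\item[(NS)] $\kappa\in(0,1)$, $\bm C_n:=n^\kappa(\mR_n-\bm I_k)\to\bm C$, every eigenvalue of $\bm C$ has negative real part, and $\bm\xi_0=o_{\P}(n^{\kappa/2})$.
\end{itemize}
\end{assumption}

\begin{assumption}[Predictor innovations]\label{ass:u}
We have $\bm u_t=\sum_{j\ge0}\bm F_j\veps_{t-j}$ with $\sum_{j\ge0}\|\bm F_j\|<\infty$. Given its own past, $\veps_t$ $(t\in\Z)$ has mean zero and constant covariance matrix $\bm\Sigma_\varepsilon$. The family $\{\|\veps_t\|^2\}_{t\in\Z}$ is uniformly integrable.
\end{assumption}

In both cases the estimators are normalized by $\bm D_n=\sqrt n\,\diag(1,n^{\kappa/2}\bm I_k)$.

\subsection{Functional Convergence of the Estimators}

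Fix $\iota\in(0,1)$ and let $\T=\{(r,s)\in[0,1]^2\colon s-r\ge\iota\}$. The space $\ell^\infty(\T)$ of bounded functions on $\T$ carries the supremum norm. Define
\[
 \widehat\vv_n(r,s)=\bm D_n\big[\widehat{\bm\alpha}_n(r,s)-\bm\alpha_0\big],\qquad
 \widehat\vw_n(r,s)=\bm D_n\big[\widehat{\bm\beta}_n(r,s)-\bm\beta_0\big].
\]

\begin{thm}\label{thm:main}
Let \eqref{eq:model}--\eqref{eq:prob} hold, together with Assumptions~\ref{ass:x}--\ref{ass:u} above and Assumptions~\ref{ass:dens}--\ref{ass:K} in Appendix~\ref{app:ass}. Let $\overline{\bm W}$ be a standard Brownian motion in $\R^{2k+2}$, and let $\overline{\bm\Sigma}$ be the matrix in \eqref{eq:Sigma}. Under $\mathcal H_0$,
\[
 (s-r)\begin{pmatrix}\widehat\vv_n(r,s)\\ \widehat\vw_n(r,s)\end{pmatrix}
 \dto\overline{\bm\Sigma}^{1/2}\big[\overline{\bm W}(s)-\overline{\bm W}(r)\big]
 \qquad\text{in }(\ell^\infty(\T))^{2k+2}.
\]
\end{thm}

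\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

This contains Theorem~1 of \citet{Hog26}, with the formula for $\overline{\bm\Sigma}$ corrected as explained in Remark~\ref{rem:cov}. Our assumptions follow from the original ones (Remark~\ref{rem:ass}). Our index set is larger, because it omits the restrictions $r\ge\iota$ and $s\le1-\iota$. In particular, it includes the subsamples $(0,s)$ and $(s,1)$ that the break test compares.

The individual tools in the proof are classical. The passage from pointwise to uniform convergence (Lemma~\ref{lem:mono}) is known for gradients of convex functions \citep[Theorem~25.7]{Roc70} and for monotone random fields \citep{Bro85,Rit87}. \citet{BRW92} and \citet{Nie92} use it for convex M-estimators. Lemma~\ref{lem:argmin} locates a minimizer by the usual argument along rays \citep{Jur77,HP93}, and is a subgradient counterpart of the result of \citet{Kat09}. The limit of the design matrix (Proposition~\ref{prop:design}) is essentially due to \citet{MP20}. We derive it by the standard split of a quadratic form into diagonal and off-diagonal terms \citep[cf.][]{PS92}. The martingale limit of the scores is obtained from the same theorem as in \citet{Hog26}. Our contribution is to use the separate monotonicity of the joint exceedance sum, which lets these tools handle the estimated indicator in the second step.

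\subsection{Local Alternatives}

The same linearization gives Theorem~2 of \citet{Hog26}, on which the power of the tests rests.

\begin{cor}\label{cor:alt}
In Theorem~\ref{thm:main}, replace $\mathcal H_0$ by $\bm\alpha_{0,t}=\bm\alpha_0+\bm D_n^{-1}\bm a(t/n)$ and $\bm\beta_{0,t}=\bm\beta_0+\bm D_n^{-1}\bm b(t/n)$, where $\bm a,\bm b\colon[0,1]\to\R^{k+1}$ are step functions. Then the convergence holds with $\int_r^s(\bm a'(x),\bm b'(x))'\D x$ added to the limit.
\end{cor}

\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Once the scores are written through exceedance sums, the two steps of a linear CoVaR regression can be treated by the same argument. Assumptions~\ref{ass:x}--\ref{ass:u} enter only through the design limit \eqref{eq:design}. Theorem~\ref{thm:main} therefore holds for any other predictors and normalization that satisfy \eqref{eq:design} and Assumptions~\ref{ass:dens}--\ref{ass:K}.

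\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\subsection*{Notation}

Limits are taken as $n\to\infty$, and dependence on $n$ is often suppressed. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_1$ for the sum of absolute coordinates. The symbol $\lesssim$ means ``at most a constant times'', with a nonrandom constant free of $n$ and of all summation indices. Where measurability is in doubt, probabilities are outer probabilities.

\section{Assumptions on the Regression Errors}\label{app:ass}

\begin{assumption}[Conditional densities]\label{ass:dens}
There are constants $d,L,\overline f>0$ such that the following holds for all $t$ and $n$. Given $\mathcal F_{t-1}$, the pair $(\epsilon_t,\delta_t)$ has a density $p_t$ with $p_t\le\overline f$ almost everywhere. The conditional density $f_t$ of $\epsilon_t$ and the functions
\[
 f_t^\dagger(x)=\int_0^\infty p_t(x,y)\D y,\qquad f_t^\ast(y)=\int_0^\infty p_t(x,y)\D x
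\]
are $L$-Lipschitz on $[-d,d]$.
\end{assumption}

These three functions are nonnegative with integral at most one. They are therefore bounded by $(2d)^{-1}+2dL$ on $[-d,d]$. From now on, let
\[
 \vz_t=\bm D_n^{-1}\bm X_{t-1},
\]
which is $\mathcal F_{t-1}$-measurable.

\begin{assumption}[Weighted design matrices]\label{ass:K}
There are constant matrices $\mK,\mK_\dagger,\mK_\ast$, with $\mK$ and $\mK_\ast$ positive definite, such that uniformly in $s\in[0,1]$,
\[
 \sum_{0,s}f_t(0)\vz_t\vz_t'\pto s\mK,\qquad
 \sum_{0,s}f_t^\dagger(0)\vz_t\vz_t'\pto s\mK_\dagger,\qquad
 \sum_{0,s}f_t^\ast(0)\vz_t\vz_t'\pto s\mK_\ast.
\]
\end{assumption}

\begin{rem}[Comparison of assumptions]\label{rem:ass}
Assumptions~\ref{ass:x}--\ref{ass:K} are obtained by deleting conditions from Assumptions~1--6 of \citet{Hog26}. There, $p_t\le\overline f$ is imposed on the set where the conditional distribution function lies in $(0,1)$. That set contains every Lebesgue point at which $p_t>0$, so the bound holds almost everywhere. One deletion matters. Assumption~5(ii) there also bounds $p_t$ away from zero on the same set, which is impossible for a density because the set has infinite area. Without this condition the assumptions can be met, for example by suitably shifted i.i.d.\ Gaussian errors that are independent of the predictors.
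\end{rem}

\section{Asymptotic Variance-Covariance Matrices}\label{app:cov}

Let $\bm\Gamma_u(l)=\E[\bm u_t\bm u_{t-l}']$ and $\bm F(1)=\sum_{j\ge0}\bm F_j$. Under (I0), let also $\bm\Gamma=\sum_{l\ge1}\mR^{l-1}\bm\Gamma_u'(l)$. Define
\begin{align*}
 \text{(I0):}\quad&\bm\mu=\bm\mu_x,&\bm V&=\sum_{j\ge0}\mR^j\big[\bm\Gamma_u(0)+\mR\bm\Gamma+\bm\Gamma'\mR'\big](\mR^j)',\\
 \text{(NS):}\quad&\bm\mu=\bm0,&\bm V&=\int_0^\infty e^{x\bm C}\bm F(1)\bm\Sigma_\varepsilon\bm F'(1)e^{x\bm C'}\D x.
\end{align*}
With the symmetric matrix $\bm B=(1-\beta)\mK-\mK_\dagger$, put
\[
 \mOmega=\begin{pmatrix}1&\bm\mu'\\ \bm\mu&\bm\mu\bm\mu'+\bm V\end{pmatrix},\qquad
 \mOmega_\ast=\frac{\beta(1-\beta)}{\alpha}\mOmega+\bm B\mK^{-1}\mOmega\mK^{-1}\bm B.
\]
Then, with $\overline\mK=\diag(\mK,\mK_\ast)$,
\begin{equation}\label{eq:Sigma}
 \overline{\bm\Sigma}=\alpha(1-\alpha)\,\overline\mK^{-1}
 \begin{pmatrix}\mOmega&\mOmega\mK^{-1}\bm B\\ \bm B\mK^{-1}\mOmega&\mOmega_\ast\end{pmatrix}
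 \overline\mK^{-1}.
\end{equation}

\begin{rem}[Three misprints]\label{rem:cov}
In \citet{Hog26}, the sum defining $\bm F(1)$ starts at $j=1$, the second exponential in $\bm V$ lacks its transpose, and the second term of $\mOmega_\ast$ has an extra factor $\alpha^{-1}(1-\alpha)^{-1}$. The covariance calculation in Appendix~G of that paper agrees with \eqref{eq:Sigma}; the extra factor appears only when its result is rewritten as $\alpha(1-\alpha)\mOmega_\ast$. The null distributions of the self-normalized tests do not depend on the value of $\overline{\bm\Sigma}$.
\end{rem}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:alt}}\label{app:thm}

We use two propositions and a lemma, all proved in Appendix~\ref{app:props}.

\begin{prop}\label{prop:design}
Under Assumptions~\ref{ass:x}--\ref{ass:u}, for each $s\in[0,1]$,
\begin{equation}\label{eq:design}
 \sum_{0,s}\vz_t\vz_t'\pto s\mOmega.
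\end{equation}
\end{prop}

This limit allows a convenient truncation. Cut $(0,1]$ into $N$ equal intervals. By \eqref{eq:design}, the sum of $\|\vz_t\|^2$ over each corresponding block tends to $\tr(\mOmega)/N$ in probability. As $N$ is arbitrary, $\max_{t\le n}\|\vz_t\|=\op$. Choose constants $c_n\to0$ with $\P\{\max_{t\le n}\|\vz_t\|>c_n\}\to0$, and replace $\vz_t$ by zero whenever $\|\vz_t\|>c_n$ or $\sum_{j\le t}\|\vz_j\|^2>1+\tr\mOmega$. The new $\vz_t$ is still $\mathcal F_{t-1}$-measurable, and with probability tending to one no $\vz_t$ is changed. In proving limit statements about sums built from $(\vz_t,\epsilon_t,\delta_t)$, we may thus assume
\begin{equation}\label{eq:trunc}
 \max_{t\le n}\|\vz_t\|\le c_n,\qquad \sum_{t=1}^n\|\vz_t\|^3\lesssim c_n.
\end{equation}

The two exceedance sums are
\begin{align*}
 \bm G_n(\vv;r,s)&=\sum_{r,s}\vz_t\big[\ind{\epsilon_t>0}-\ind{\epsilon_t>\vv'\vz_t}\big],\\
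 \bm H_n(\vv,\vw;r,s)&=\sum_{r,s}\vz_t\big[\ind{\epsilon_t>0,\ \delta_t>0}-\ind{\epsilon_t>\vv'\vz_t,\ \delta_t>\vw'\vz_t}\big].
\end{align*}

\begin{prop}\label{prop:lin}
Assume \eqref{eq:design} and Assumptions~\ref{ass:dens}--\ref{ass:K}. For every $M>0$, uniformly in $\|\vv\|,\|\vw\|\le M$ and $0\le r\le s\le1$,
\begin{align*}
 \bm G_n(\vv;r,s)&=(s-r)\mK\vv+\op,\\
 \bm H_n(\vv,\vw;r,s)&=(s-r)(\mK_\dagger\vv+\mK_\ast\vw)+\op.
\end{align*}
\end{prop}

\begin{lem}\label{lem:argmin}
For $(r,s)\in\T$, let $\widetilde\vw_n(r,s)$ minimize a random convex function $\phi_n(\,\cdot\,;r,s)\colon\R^{k+1}\to\R$, and let $\bm g_n(\vw;r,s)$ be a subgradient of this function at $\vw$. Suppose that $\bm P$ is a constant positive definite matrix, that $\sup_{\T}\|\bm S_n\|=\Op$, and that for every $M>0$,
\[
 \bm g_n(\vw;r,s)=(s-r)\bm P\vw-\bm S_n(r,s)+\op
\]
uniformly in $\|\vw\|\le M$ and $(r,s)\in\T$. Then $(s-r)\widetilde\vw_n=\bm P^{-1}\bm S_n+\op$ uniformly on $\T$.
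\end{lem}

We also need the following special case of the martingale functional central limit theorem \citep[Theorem~VIII.3.33]{JS87}. Let $\bm\zeta_t$ be a vector martingale difference array such that $\max_{t\le n}\|\bm\zeta_t\|$ is bounded by constants tending to zero. Suppose that $\sum_{0,s}\E_{t-1}[\bm\zeta_t\bm\zeta_t']\pto s\bm\Psi$ for each $s\in[0,1]$ and a constant matrix $\bm\Psi$. Then $s\mapsto\sum_{0,s}\bm\zeta_t$ converges weakly to a Brownian motion with covariance matrix $\bm\Psi$. As the limit is continuous, the convergence holds in the supremum norm.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We drop the argument $(r,s)$. All stochastic orders are uniform on $\T$.

\medskip\noindent\emph{Step 1: The scores at the true parameters.} Let
\[
 \bm U_n=\sum_{r,s}\psi_\alpha(\epsilon_t)\vz_t,\qquad
 \bm U_n^\ast=\sum_{r,s}\ind{\epsilon_t>0}\psi_\beta(\delta_t)\vz_t.
\]
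By \eqref{eq:prob}, the pair $\big(\psi_\alpha(\epsilon_t),\ind{\epsilon_t>0}\psi_\beta(\delta_t)\big)$ takes the values $(\alpha-1,0)$, $(\alpha,\beta-1)$ and $(\alpha,\beta)$ with conditional probabilities $\alpha$, $(1-\alpha)\beta$ and $(1-\alpha)(1-\beta)$. Its conditional mean is thus zero, and its conditional covariance matrix is $\bm\Lambda=(1-\alpha)\diag\big(\alpha,\beta(1-\beta)\big)$. By \eqref{eq:design} and \eqref{eq:trunc}, the martingale theorem applies with $\bm\Psi=\bm\Lambda\otimes\mOmega$. Taking increments,
\begin{equation}\label{eq:fclt}
 \begin{pmatrix}\bm U_n\\ \bm U_n^\ast\end{pmatrix}\dto(\bm\Lambda\otimes\mOmega)^{1/2}\big[\overline{\bm W}(s)-\overline{\bm W}(r)\big]
 \qquad\text{in }(\ell^\infty(\T))^{2k+2}.
\end{equation}
In particular, $\bm U_n$ and $\bm U_n^\ast$ are $\Op$.

\medskip\noindent\emph{Step 2: The quantile estimator.} The vector $\widehat\vv_n$ minimizes $\sum_{r,s}\rho_\alpha(\epsilon_t-\vv'\vz_t)$. Since $\psi_\tau(x)$ is a subgradient of $\rho_\tau$ at every $x$, including $x=0$, a subgradient of this objective is
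\[
 -\sum_{r,s}\psi_\alpha(\epsilon_t-\vv'\vz_t)\vz_t=\bm G_n(\vv)-\bm U_n.
\]
Proposition~\ref{prop:lin} and Lemma~\ref{lem:argmin} give
\begin{equation}\label{eq:v}
 (s-r)\widehat\vv_n=\mK^{-1}\bm U_n+\op.
\end{equation}

\medskip\noindent\emph{Step 3: The CoVaR estimator.} The vector $\widehat\vw_n$ minimizes $\sum_{r,s}\ind{\epsilon_t>\widehat\vv_n'\vz_t}\rho_\beta(\delta_t-\vw'\vz_t)$. Since $\psi_\beta(x)=\ind{x>0}-(1-\beta)$, a subgradient is
\[
 -\sum_{r,s}\ind{\epsilon_t>\widehat\vv_n'\vz_t}\psi_\beta(\delta_t-\vw'\vz_t)\vz_t
 =\bm H_n(\widehat\vv_n,\vw)-(1-\beta)\bm G_n(\widehat\vv_n)-\bm U_n^\ast.
\]
By \eqref{eq:v}, $\widehat\vv_n=\Op$, so we may insert it into Proposition~\ref{prop:lin}. Uniformly for bounded $\vw$, the subgradient then equals
\[
 (s-r)\big(\mK_\ast\vw-\bm B\widehat\vv_n\big)-\bm U_n^\ast+\op
 =(s-r)\mK_\ast\vw-\big(\bm B\mK^{-1}\bm U_n+\bm U_n^\ast\big)+\op.
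\]
Lemma~\ref{lem:argmin} applies again. Together with \eqref{eq:v}, it gives
\begin{equation}\label{eq:bahadur}
 (s-r)\begin{pmatrix}\widehat\vv_n\\ \widehat\vw_n\end{pmatrix}
 =\bm\Pi\begin{pmatrix}\bm U_n\\ \bm U_n^\ast\end{pmatrix}+\op,\qquad
 \bm\Pi=\overline\mK^{-1}\begin{pmatrix}\bm I&\bm0\\ \bm B\mK^{-1}&\bm I\end{pmatrix}.
\end{equation}
Block multiplication shows that $\bm\Pi(\bm\Lambda\otimes\mOmega)\bm\Pi'=\overline{\bm\Sigma}$, so the theorem follows from \eqref{eq:fclt}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alt}]
The two propositions and Step~1 involve only the errors and predictors, so they remain valid. In Steps~2--3, the $t$-th summands now have the arguments $\vv-\bm a(t/n)$ and $\vw-\bm b(t/n)$. Split $(r,s]$ at the finitely many jumps of $(\bm a,\bm b)$ and apply Proposition~\ref{prop:lin} to each piece. Terms with $t/n$ at a jump contribute $O(\max_t\|\vz_t\|)=\op$. The two expansions therefore hold with $(s-r)\vv-\int_r^s\bm a$ and $(s-r)\vw-\int_r^s\bm b$ in place of $(s-r)\vv$ and $(s-r)\vw$. Apply Lemma~\ref{lem:argmin} first with $\bm S_n=\bm U_n+\mK\int_r^s\bm a$, and then with $\bm S_n=\bm B\mK^{-1}\bm U_n+\bm U_n^\ast+\mK_\ast\int_r^s\bm b$. This gives \eqref{eq:bahadur} with $\int_r^s(\bm a',\bm b')'$ added on the right.
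\end{proof}

\section{Proofs of Propositions~\ref{prop:design}--\ref{prop:lin}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Put $h=n^\kappa$, so that $1\le h=o(n)$.

\medskip\noindent\emph{Step 1: A stationary approximation.} For some $c>0$ and all large $n$,
\begin{equation}\label{eq:decay}
 \|\mR_n^j\|\lesssim e^{-cj/h},\qquad j\ge0.
\end{equation}
Under (I0) this follows from the spectral radius formula. Under (NS), $\mR_n^{\lfloor hx\rfloor}=(\bm I+\bm C_n/h)^{\lfloor hx\rfloor}\to e^{x\bm C}$ for each $x\ge0$. Choose $x_0>0$ with $\|e^{x_0\bm C}\|<1/2$. Then $\|\mR_n^{\lfloor hx_0\rfloor}\|\le1/2$ for large $n$, while all smaller powers have norm at most $e^{x_0\|\bm C_n\|}$. This gives \eqref{eq:decay}.

Define $\bm u_t$ for all $t\in\Z$ by the series in Assumption~\ref{ass:u}, and let
\[
 \vy_t=h^{-1/2}\sum_{j\ge0}\mR_n^j\bm u_{t-j}=\sum_{j\ge0}\bm A_j\veps_{t-j},\qquad
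 \bm A_j=h^{-1/2}\sum_{i=0}^j\mR_n^{j-i}\bm F_i.
\]
By \eqref{eq:decay}, summability of $\|\bm F_i\|$ and the triangle inequalities in $\ell^1$ and $\ell^2$,
\begin{equation}\label{eq:A}
 \sum_j\|\bm A_j\|\lesssim\sqrt h,\qquad \sum_j\|\bm A_j\|^2\lesssim1.
\end{equation}
Both $\vy_t$ and $h^{-1/2}\bm\xi_t$ solve the recursion $\vy_t=\mR_n\vy_{t-1}+h^{-1/2}\bm u_t$. Hence
\[
 \bm e_t:=h^{-1/2}\bm x_t-(\bm\mu+\vy_t)=(h^{-1/2}\bm\mu_x-\bm\mu)+\mR_n^t(h^{-1/2}\bm\xi_0-\vy_0),
\]
and $n^{-1}\sum_{t=0}^{n-1}\|\bm e_t\|^2=o(1)+O_{\P}(h/n)=\op$. Recall that $\sqrt n\,\vz_{t+1}=(1,h^{-1/2}\bm x_t')'$. By the Cauchy--Schwarz inequality it now suffices to show, for $m=\lfloor ns\rfloor$, that
\begin{equation}\label{eq:goal}
 \frac1n\sum_{t=0}^{m-1}\vy_t\pto\bm0,\qquad \frac1n\sum_{t=0}^{m-1}\vy_t\vy_t'\pto s\bm V.
\end{equation}
The first average has $L^2$-norm $\lesssim n^{-1/2}\sum_j\|\bm A_j\|\lesssim\sqrt{h/n}\to0$. It remains to treat the second.

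\medskip\noindent\emph{Step 2: Its expectation.} By the recursion, $\bm V_n=\E[\vy_t\vy_t']$ satisfies $\bm V_n=\mR_n\bm V_n\mR_n'+\bm Q_n/h$, where
\[
 \bm Q_n=\bm\Gamma_u(0)+\sum_{l\ge1}\big[\mR_n^l\bm\Gamma_u'(l)+\bm\Gamma_u(l)(\mR_n^l)'\big].
\]
Iterating,
\[
 \bm V_n=\frac1h\sum_{j\ge0}\mR_n^j\bm Q_n(\mR_n^j)'=\int_0^\infty\mR_n^{\lfloor hx\rfloor}\bm Q_n(\mR_n^{\lfloor hx\rfloor})'\D x.
\]
Under (I0) this is $\bm V$. Under (NS), use dominated convergence, justified by \eqref{eq:decay} and $\sum_l\|\bm\Gamma_u(l)\|<\infty$. It gives first $\bm Q_n\to\sum_{l\in\Z}\bm\Gamma_u(l)=\bm F(1)\bm\Sigma_\varepsilon\bm F'(1)$ and then $\bm V_n\to\bm V$.

\medskip\noindent\emph{Step 3: Its fluctuation.} Fix $\bm\lambda\in\R^k$. With $\bm A_j=\bm0$ for $j<0$,
\[
 \frac1n\sum_{t=0}^{m-1}(\bm\lambda'\vy_t)^2=\sum_{i,j\in\Z}\veps_i'\bm M_{ij}\veps_j,\qquad
 \bm M_{ij}=\frac1n\sum_{t=0}^{m-1}\bm A_{t-i}'\bm\lambda\bm\lambda'\bm A_{t-j}.
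\]
From \eqref{eq:A} and the Cauchy--Schwarz inequality,
\[
 \|\bm M_{ij}\|\lesssim1/n,\qquad \sum_i\|\bm M_{ii}\|\lesssim1,\qquad \sum_{i,j}\|\bm M_{ij}\|\lesssim h.
\]
In particular, the double series converges absolutely in $L^1$.

The terms with $i>j$ have second moments $\lesssim\|\bm M_{ij}\|^2$, because $\veps_i$ has constant conditional covariance. They are also orthogonal. For different $i$ this is the martingale difference property. For equal $i$ and $j\ne l$, the expected product is $\E[\veps_j'\bm M_{ij}'\bm\Sigma_\varepsilon\bm M_{il}\veps_l]=0$. So the off-diagonal part, which is twice their sum, has second moment $\lesssim\sum_{i,j}\|\bm M_{ij}\|^2\lesssim h/n\to0$.

The diagonal part equals $(m/n)\bm\lambda'\bm V_n\bm\lambda+\sum_i\tr(\bm M_{ii}\bm E_i)$, where the $\bm E_i=\veps_i\veps_i'-\bm\Sigma_\varepsilon$ are uniformly integrable martingale differences. Split $\bm E_i$ according to whether $\|\bm E_i\|\le N$, and center both pieces at their conditional means. Bounding the first sum in $L^2$ by orthogonality and the second in $L^1$, we get
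\[
 \E\Big|\sum_i\tr(\bm M_{ii}\bm E_i)\Big|\lesssim\frac N{\sqrt n}+\sup_i\E\big[\|\bm E_i\|\ind{\|\bm E_i\|>N}\big],
\]
with a constant free of $N$. Let $n\to\infty$ and then $N\to\infty$. Thus $n^{-1}\sum_{t=0}^{m-1}(\bm\lambda'\vy_t)^2\pto s\bm\lambda'\bm V\bm\lambda$ for every $\bm\lambda$, and \eqref{eq:goal} follows by polarization.
\end{proof}

Proposition~\ref{prop:lin} needs one more lemma. A map $\bm g\colon\R^{k+1}\to\R^{k+1}$ is \emph{monotone} if $(\widetilde\vv-\vv)'[\bm g(\widetilde\vv)-\bm g(\vv)]\ge0$ for all $\vv,\widetilde\vv$.

\begin{lem}\label{lem:mono}
Let $\theta$ range over an arbitrary set. Let $\bm g_n(\,\cdot\,,\theta)$ be random monotone maps, and let $\bm g(\,\cdot\,,\theta)$ be nonrandom and Lipschitz with a constant free of $\theta$. If $\sup_\theta\|\bm g_n(\vv,\theta)-\bm g(\vv,\theta)\|=\op$ for each $\vv$, then this holds uniformly in $\|\vv\|\le M$, for every $M>0$.
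\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
We may assume \eqref{eq:trunc}.

\medskip\noindent\emph{Step 1: Fixed $\vv$ and $\vw$.} Put $a_t=\vv'\vz_t$ and $b_t=\vw'\vz_t$. For large $n$, all of these lie in $[-d,d]$. With $I_t=\ind{\epsilon_t>0}-\ind{\epsilon_t>a_t}$ and $J_t=\ind{\delta_t>0}-\ind{\delta_t>b_t}$, the $t$-th summand of $\bm H_n$ is $\vz_t\Delta_t$, where
\[
 \Delta_t=I_t\ind{\delta_t>0}+J_t\ind{\epsilon_t>0}-I_tJ_t\in\{-1,0,1\}.
\]
By Assumption~\ref{ass:dens}, with oriented integrals,
\begin{align*}
 \E_{t-1}\Delta_t&=\int_0^{a_t}f_t^\dagger(x)\D x+\int_0^{b_t}f_t^\ast(y)\D y-\int_0^{a_t}\!\!\int_0^{b_t}p_t(x,y)\D y\D x\\
 &=a_tf_t^\dagger(0)+b_tf_t^\ast(0)+O(\|\vz_t\|^2),
\end{align*}
where the implied constant is nonrandom and free of $t$ and $n$. Assumption~\ref{ass:K} and \eqref{eq:trunc} now give, uniformly in $s$,
\[
 \sum_{0,s}\vz_t\E_{t-1}\Delta_t=s(\mK_\dagger\vv+\mK_\ast\vw)+\op.
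\]
Moreover, $\E_{t-1}\Delta_t^2=\E_{t-1}|\Delta_t|$ is at most the sum of the absolute values of the three integrals, which is $\lesssim\|\vz_t\|$. By Doob's $L^2$ maximal inequality,
\[
 \E\max_{m\le n}\Big\|\sum_{t=1}^m\vz_t(\Delta_t-\E_{t-1}\Delta_t)\Big\|^2
 \le4\,\E\sum_{t=1}^n\|\vz_t\|^2\,\E_{t-1}\Delta_t^2\lesssim\E\sum_{t=1}^n\|\vz_t\|^3\lesssim c_n\to0.
\]
Since $\sum_{r,s}=\sum_{0,s}-\sum_{0,r}$, the expansion of $\bm H_n$ holds uniformly in $(r,s)$. The same calculation with $\Delta_t=I_t$, whose conditional mean is $\int_0^{a_t}f_t(x)\D x$, gives the expansion of $\bm G_n$.

\medskip\noindent\emph{Step 2: Uniformity in $\vv$ and $\vw$.} For any vector $\vz$ and number $x$, the map $\vv\mapsto-\vz\ind{x>\vv'\vz}$ is monotone, being $\vz$ times a nondecreasing function of $\vv'\vz$. Monotonicity is preserved under nonnegative combinations and the addition of constants. Hence $\bm G_n$ is monotone, and $\bm H_n$ is monotone in each of $\vv$ and $\vw$ when the other is fixed.

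Apply Lemma~\ref{lem:mono} in the variable $\vv$ with $\theta=(r,s)$. This proves the claim for $\bm G_n$, and it proves the claim for $\bm H_n$ at each fixed $\vw$. Now apply the lemma to $\bm H_n$ in the variable $\vw$, with $\theta=(\vv,r,s)$ and $\|\vv\|\le M$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:argmin}--\ref{lem:mono}}

\begin{proof}[Proof of Lemma~\ref{lem:argmin}]
Fix $\eta>0$. The point $\vw^\circ=\bm P^{-1}\bm S_n/(s-r)$ is $\Op$ uniformly on $\T$. Therefore, uniformly on $\T$ and over unit vectors $\bm e$,
\[
 \bm e'\bm g_n(\vw^\circ+\eta\bm e)=\eta(s-r)\bm e'\bm P\bm e+\op.
\]
The leading term is at least $\eta\iota\lambda_{\min}(\bm P)>0$. With probability tending to one, the left side is thus positive for all $\bm e$ and $(r,s)$. On that event, for every $x>\eta$,
\[
 \phi_n(\vw^\circ+x\bm e)-\phi_n(\vw^\circ+\eta\bm e)\ge(x-\eta)\,\bm e'\bm g_n(\vw^\circ+\eta\bm e)>0.
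\]
So, for all $(r,s)\in\T$ at once, every minimizer lies within $\eta$ of $\vw^\circ$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Fix $\eta>0$. Given $\theta$ and $\|\vv\|\le M$, let $\bm e=\bm g_n(\vv,\theta)-\bm g(\vv,\theta)$. Choose a lattice point $\widetilde\vv\in\eta\Z^{k+1}$ such that, in each coordinate, $\eta\le|\widetilde v_i-v_i|\le2\eta$ and $(\widetilde v_i-v_i)e_i\ge0$. By monotonicity,
\[
 \eta\|\bm e\|_1\le(\widetilde\vv-\vv)'\bm e
 \le(\widetilde\vv-\vv)'\big[\bm g_n(\widetilde\vv,\theta)-\bm g(\vv,\theta)\big]
 \le2\eta\big\|\bm g_n(\widetilde\vv,\theta)-\bm g(\vv,\theta)\big\|_1.
\]
If $L_0$ is the Lipschitz constant of $\bm g$ in the norm $\|\cdot\|_1$, it follows that
\[
 \|\bm e\|_1\le2\big\|\bm g_n(\widetilde\vv,\theta)-\bm g(\widetilde\vv,\theta)\big\|_1+4(k+1)L_0\eta.
\]
All possible $\widetilde\vv$ lie in a finite set that depends only on $M$ and $\eta$. The first term is therefore $\op$ uniformly in $\vv$ and $\theta$. Since $\eta$ is arbitrary, the lemma follows.
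\end{proof}

\end{document}
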